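# Coresets for Decision Trees on a Grid: the Exact Exponent in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## 1 Coreset for Grid Trees

### 1.1 Notation

The dimension $d$ is fixed, and constants in $O,\Omega,\Theta$ may depend on it. The symbol $\tilde\Theta$ also hides polylogarithmic factors. Logarithms have base 2, $[\Delta]=\{1,\dots,\Delta\}$, and $p[i]$ is coordinate $i$ of $p$.

A *weighted set* $P$ is a finite set of points with weights $w(p)>0$. Multisets are the case of integer weights, and $|P|$ counts distinct points. Put

$$\beta(P):=\min_c\sum_{p\in P}w(p)\|p-c\|^2,\qquad \beta(\emptyset):=0 .$$

The minimum is attained at the mean $\mu$. Removing points never increases $\beta$. Adding a point $p$ of weight 1 to a set of total weight $W$ increases $\beta$ by $\frac{W}{W+1}\|p-\mu\|^2$.

### 1.2 Definitions

Let $A=[0,D]^d$. A *grid* $G$ consists of finite threshold sets $g_1,\dots,g_d\subset(0,D)$. The set $g_i$ divides axis $i$ into at most $m$ intervals, called *slots*. A *cell* is a product of slots.

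A *$(k,h)$-tree on $G$* is a binary tree with at most $k$ leaves and height at most $h$, whose nodes test $x[i]\le t$ with $t\in g_i$. Its leaves are boxes that partition $A$. We assume $h\ge1$ and $h+1\le k\le 2^h$, and write

$$q:=\min\{d,h\},\qquad \theta:=\frac{2(q-1)}{q+1}.$$

For a tree $T$, and a center $c_B\in B$ in each nonempty leaf $B$, define

$$\operatorname{cost}(P,T):=\sum_B\beta(P\cap B),\qquad \operatorname{cost}(P,T,c):=\sum_B\sum_{p\in P\cap B}w(p)\|p-c_B\|^2 .$$

Leaves are convex, so $\operatorname{cost}(P,T)=\min_c\operatorname{cost}(P,T,c)$. Let $\operatorname{opt}(P)$ be the least cost of a $(k,h)$-tree. For $h=k-1$ this is the explainable $k$-means objective of [4].

Let $0<\varepsilon<1$. An *$\varepsilon$-coreset* is a reweighted subset of $P$ that preserves $\operatorname{cost}(P,T)$ within a factor $1\pm\varepsilon$ for all $(k,h)$-trees. It is *centered* if it preserves every $\operatorname{cost}(P,T,c)$ in the same sense. Centered coresets are coresets, and they can be merged by taking unions. An *$\varepsilon$-sketch* is any bit string from which all the values $\operatorname{cost}(P,T)$ can be recovered within $1\pm\varepsilon$.

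The manuscript [S] bounds the total sensitivity of grid trees by $O(m^{2d})$. It also argues that with unrestricted thresholds no proper subset need be a coreset. Applying Carathéodory's theorem in each cell, as in [11], gives $O(m^d)$ points, the best earlier bound we know for this cost. The small coresets of [7] concern a different loss, on labeled signals that fill every cell.

This leaves a question: **how does the coreset size grow with the resolution of the grid?**

Let $N(r)$ be the maximum, over cubes $a+[-r,r]^d$ and sets $I$ of $q-1$ axes, of the product over $i\in I$ of the number of slots of axis $i$ that the cube meets. Put

$$\kappa(G):=\inf_{r>0}\big(N(r)+(D/r)^2\big),\qquad M:=\min\Big\{\frac{\Delta^\theta}{\varepsilon},\ \Big(\frac{\Delta^2}{\varepsilon}\Big)^{d/(d+2)}\Big\},\qquad \varepsilon_d:=\frac{2^{-11}}{8d+1}.$$

The answers below are worst-case bounds over the input.

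1. For points in $[\Delta]^d$, unrestricted thresholds, and fixed $k$, $h$ and $\varepsilon\le1/2$, the coreset size is $\tilde\Theta(\Delta^\theta)$ (Theorems 2 and 6). **The exponent is below 2 in every dimension.** In the plane it is $2/3$ for every $h\ge2$.
2. If $d\ge2$, $k\ge4^d$, $\varepsilon\le\varepsilon_d$, and $\Delta$ is large enough compared with $k$ and $1/\varepsilon$, the size is $\tilde\Theta(kM)$. The lower bound also holds for sketches (Theorem 5).
3. For real points and any grid with a threshold on each axis, the size is $\kappa(G)$ up to factors polylogarithmic in $m$ and the number of points. Here $d\ge2$, and $k\ge4^d$ and $\varepsilon\le\varepsilon_d$ are fixed (Theorems 1 and 4).
4. Asking only for the optimal tree does not lower the exponent in one pass. For fixed $k$, $h$ and $\varepsilon\le0.1$, a $(1+\varepsilon)$-approximation on streams of $\operatorname{poly}(\Delta)$ points of $[\Delta]^d$ takes $\tilde\Theta(\Delta^\theta)$ bits (Theorems 3 and 6).

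The exponent comes from a balance. A tree can single out any of about $r^{q-1}$ points in a cluster of radius $r$, and put it in a leaf with a point at distance $\Delta$. This changes the cost by about $\Delta^2$. But those points already cost about $r^{q+1}$, so the change is visible only when $r^{q+1}\lesssim\Delta^2$.

### 1.3 Algorithm

Assume that all weights are at least 1 and sum to $n$. Let $S$ be a set of at most $k$ centers whose $k$-means cost

$$V:=\sum_p w(p)\operatorname{dist}(p,S)^2$$

is at most 10 times the optimum; see [8] for an algorithm. Then $V\le10\operatorname{cost}(P,T,c)$ for all $T$ and $c$. If $V=0$, then $|P|\le k$ and we return $P$. Assume $V>0$.

Let $\rho(p)$ be the least number $2^i\sqrt{V/n}$, with integer $i\ge0$, that is at least $\operatorname{dist}(p,S)$. The *ring* of $p$ consists of the points with the same nearest center (ties broken arbitrarily) and the same value of $\rho$. Such rings are standard [3, 6]. Since $\operatorname{dist}(p,S)^2\le V$, there are $O(k\log 2n)$ rings. Moreover,

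$$\sum_p w(p)\rho(p)^2\le5V.\tag{1}$$

A *type* $\pi=(I,j,\xi)$ consists of a set $I$ of $q-1$ axes, an axis $j\notin I$, and a sign $\xi$. Let $W_\pi(p)$ be the total weight of the points $p'$ in the ring of $p$ that share the slot of $p$ on every axis of $I$ and satisfy $\xi p'[j]\ge\xi p[j]$. Define

$$\sigma(p):=\min\Big\{\frac{dkD^2}{V},\ \ \frac{9dk\rho(p)^2}{V}+\sum_\pi\frac{9d}{W_\pi(p)}\Big\}.$$

The procedure ROUND and the number $\Lambda=O(\log^{2d}2m)$ are given in Lemma 3 of Appendix A.

**Algorithm 1.1:** GRID-CORESET$(P,\varepsilon)$

1. Set $u(p)\leftarrow\varepsilon/(11\Lambda\sigma(p))$ for each $p\in P$.
2. Set $P_0\leftarrow\{p: w(p)<u(p)\}$, and $x_p\leftarrow w(p)/u(p)$ for $p\in P_0$.
3. Set $y\leftarrow\text{ROUND}(P_0,u,x)$.
4. **Return** $P\setminus P_0$ with its original weights, together with each $p\in P_0$ that has $y_p=1$, at weight $u(p)$.

### 1.4 Analysis

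For a leaf $B$ and $c\in B$, write

$$F(B,c):=V/k+\sum_{p\in P\cap B}w(p)\|p-c\|^2.$$

The next lemma is a leaf-by-leaf sensitivity bound in the sense of [10].

**Lemma 1.** *(a) If $B$ is a leaf of a $(k,h)$-tree on $G$, $c\in B$ and $p\in P\cap B$, then $\|p-c\|^2\le\sigma(p)F(B,c)$.*

*(b) For every $r>0$,*

$$\sum_{\operatorname{dist}(p,S)>r}w(p)\sigma(p)\le dk(D/r)^2,\qquad \sum_{\operatorname{dist}(p,S)\le r}w(p)\sigma(p)=O\big(kN(r)\log^22n\big).$$

*Proof.* (a) The first expression in $\sigma$ is valid because $\|p-c\|^2\le dD^2$ and $F\ge V/k$.

For the second, let $a$ be the nearest center of $p$, and put $\rho=\rho(p)$ and $\lambda=\|c-a\|_\infty$. If $\lambda\le2\rho$, then $\|p-c\|^2\le9d\rho^2\le(9dk\rho^2/V)F$.

Suppose $\lambda>2\rho$. Every $p'$ in the ring of $p$ satisfies $\lambda/2\le\|p'-c\|_\infty\le3\lambda/2$, so $\|p-c\|^2\le9d\|p'-c\|^2$. It suffices to find a type $\pi$ such that all points counted by $W_\pi(p)$ lie in $B$, because then $F\ge W_\pi(p)\|p-c\|^2/(9d)$.

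Let $J$ be the set of axes tested on the path to $B$. Then $|J|\le q$, and one of three cases applies.

- If $|J|<q$, take any type with $I\supseteq J$.
- If $|J|=h$, each axis of $J$ is tested exactly once. Take $j\in J$ and $I=J\setminus\{j\}$, and let $\xi$ point into the half-space selected by the test on axis $j$.
- If $|J|=d$, choose $j$ and $\xi$ with $\xi(c[j]-a[j])=\lambda$, and let $I=[d]\setminus\{j\}$. A counted point satisfies $\xi p[j]\le\xi p'[j]<\xi c[j]$. Since $p,c\in B$, it lies in $B$.

(b) The points farther than $r$ from $S$ have total weight at most $V/r^2$. This gives the first bound.

In the second sum, the terms $9dk\rho(p)^2/V$ contribute at most $45dk$, by (1). Now fix a type and a ring. The points of the ring within distance $r$ of its center fall into at most $N(r)$ classes, according to their slots on $I$.

Order one class by decreasing $\xi p[j]$, and let $w_1,w_2,\dots$ be its weights. Then

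$$\sum_{p\text{ in the class}}\frac{w(p)}{W_\pi(p)}\le\sum_i\frac{w_i}{w_1+\dots+w_i}\le1+\ln n .$$

There are at most $d2^d$ types and $O(k\log2n)$ rings. ∎

**Theorem 1.** *Let $G$ be any grid, and let $P\subset A$ have weights at least 1 with sum $n$. Algorithm 1.1 returns a centered $\varepsilon$-coreset of size*

$$O\big(k\,\kappa(G)\,\varepsilon^{-1}\log^{2d}(2m)\log^2(2n)\big),$$

*in which no retained point has lost weight.*

*Proof.* By Lemma 3 and Lemma 1(a), the contribution of a leaf $B$ changes by at most

$$\Lambda\max_{p\in P_0\cap B}u(p)\|p-c_B\|^2\le\frac{\varepsilon}{11}F(B,c_B).$$

Over at most $k$ leaves, the values $F(B,c_B)$ sum to at most $V+\operatorname{cost}(P,T,c)\le11\operatorname{cost}(P,T,c)$. This proves the approximation guarantee.

Lemma 3 also gives $\sum y_p\le\sum x_p$. Hence the output has at most

$$\sum_{p\in P}\min\{1,\ 11\Lambda w(p)\sigma(p)/\varepsilon\}\tag{2}$$

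points. Apply Lemma 1(b) and take the infimum over $r$. ∎

For the uniform grid, $N(r)=\Theta(\min\{m,1+rm/D\}^{q-1})$, so $\kappa(G)=\Theta(m^\theta)$.

For the exponential grid of [S], take the thresholds $D\gamma^{-i}$, $1\le i<m$, with a fixed ratio $\gamma>1$. Then $\kappa(G)=\Theta(m^{q-1})$. Indeed, $N(r)\le m^{q-1}$ always. If $r\ge D\gamma^{-m/2}$, the cube at the origin meets $\Omega(m)$ slots on each axis, and otherwise $(D/r)^2>\gamma^m$.

## 2 Coreset for Arbitrary Trees on Integer Points

Let $D=\Delta$, and let $G_\Delta$ have the thresholds $\frac32,\frac52,\dots,\Delta-\frac12$ on each axis. Every $(k,h)$-tree with real thresholds partitions $[\Delta]^d$ in the same way as some $(k,h)$-tree on $G_\Delta$. So for integer points the grid is no restriction.

**Theorem 2.** *Every weighted set $P\subseteq[\Delta]^d$ has a centered $\varepsilon$-coreset of size $O(kM\log^{2d+2}2\Delta)$, in which no retained point has lost weight. The bound does not depend on the weights.*

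*Proof.* If $\varepsilon<\Delta^{-d}$, then $M\ge\Delta^d$ and $P$ itself will do. Otherwise choose $S$ and $V$ as in Section 1.3. Again we may assume $V>0$.

At most $k$ integer points are at distance less than $1/2$ from $S$. Keep them unchanged. The others have total weight at most $4V$. Among these, discard the points of weight below $\varepsilon V/(20d\Delta^{d+2})$. This changes any $\operatorname{cost}(P,T,c)$ by at most $\varepsilon V/20\le\frac\varepsilon2\operatorname{cost}(P,T,c)$.

Rescale the remaining weights so that the smallest is 1. Their sum is then at most $80d\Delta^{2d+2}$. Run Algorithm 1.1 on these points with parameter $\varepsilon/2$, and undo the scaling. The total relative error is at most $\varepsilon$.

For the size, note that $N(r)\le(2r+2)^{q-1}$. Taking $r=\Delta^{2/(q+1)}$ gives $\kappa(G_\Delta)=O(\Delta^\theta)$, which yields the first term of $M$.

For the second term, take $r=(\Delta^2/\varepsilon)^{1/(d+2)}$ in (2). At most $k(2r+1)^d$ points lie within distance $r$ of the centers, and each contributes at most 1. By Lemma 1(b), the rest contribute $O(\Lambda k\Delta^2/(\varepsilon r^2))=O(\Lambda kr^d)$. ∎

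In the streaming statements, memory means the number of bits kept between arrivals. Running time is not restricted.

**Theorem 3.** *For a stream $P$ of at most $n$ points of $[\Delta]^d$, a deterministic one-pass algorithm with*

$$k\Delta^\theta\varepsilon^{-1}\operatorname{polylog}(n\Delta/\varepsilon)$$

*bits of memory outputs a $(k,h)$-tree of cost at most $(1+\varepsilon)\operatorname{opt}(P)$, and a number in $[\operatorname{opt}(P),(1+\varepsilon)\operatorname{opt}(P)]$.*

*Proof.* We use merge-and-reduce as in [6], with $\eta=\varepsilon/(C\log2n)$ for a large constant $C$. Each new point enters at level 0. Whenever two sets have the same level, take their union, apply Theorem 2 with parameter $\eta$, round the weights up to powers of $1+\eta$, and raise the level by one.

There are at most $\log2n$ levels. Thus each stored set is a centered $(\varepsilon/3)$-coreset of its part of the stream, and their union is one for $P$.

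Stored weights are at least 1. They are also at most $8dn$, as one sees from the one-leaf tree with $c$ at distance at least $\Delta/2$ from the point in question. So each stored point takes $O(\log(2n\Delta/\varepsilon))$ bits.

At the end, find an optimal tree for the union by exhaustive search. Report that tree, and its coreset cost divided by $1-\varepsilon/3$. Both guarantees follow from $(1+\varepsilon/3)/(1-\varepsilon/3)\le1+\varepsilon$. ∎

## 3 (No) Smaller Coreset

In this section $d\ge2$ and $k\ge4^d$. Hence $h\ge2d$ and $q=d$.

Let $K\le k/4^d$ be a power of two, and let $r\le D/8$. A *$(K,\nu,t,r)$-comb* consists of the following.

- Numbers $a_1<\dots<a_{t+1}$ in distinct slots of axis 1, with $a_t-a_1\le r$ and $a_{t+1}-a_t\ge D/2$.
- Sets $Y_1,\dots,Y_K$ of points on the axes $2,\dots,d$. Each has $\nu$ points in distinct cells, and $\ell_\infty$-diameter at most $r$.
- A tree on $G$ of height $\log K$ that tests only the axes $2,\dots,d$ and has the sets $Y_g$ in distinct leaves.

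The bound for sketches below is a counting argument, of the kind used for ordinary clustering in [13].

**Lemma 2.** *Suppose that $G$ has such a comb and that*

$$\varepsilon t\,(2d\nu r^2/D^2+1)\le2^{-11}.\tag{3}$$

*Then there is a multiset of $2K\nu t$ points all of whose $\varepsilon$-coresets have at least $K\nu t/2$ points. Also, $\varepsilon$-sketches need at least $K(\nu t/2-1)$ bits.*

*Proof.* Let *group $g$* be the set $\{a_1,\dots,a_t\}\times Y_g$, and let $Y$ be the union of the groups. For $X\subseteq Y$, let $P_X$ consist of $X$ with unit weights, and the points $(a_{t+1},y)$, $y\in\bigcup_gY_g$, with weight $t$ each.

Select one point $p=(a_i,y)$ from each of some groups. We build two trees $T$ and $T'$, both starting with the tree of the comb.

In the leaf of an unselected group, cut between $a_t$ and $a_{t+1}$. In the leaf of a selected group, isolate the cell of $y$ by at most $2(d-1)$ cuts, and cut each discarded piece between $a_t$ and $a_{t+1}$. One column remains. In $T'$, cut it between $a_i$ and $a_{i+1}$. In $T$, cut it between $a_{i-1}$ and $a_i$, or not at all if $i=1$.

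Both trees have at most $(4d-2)K\le k$ leaves and height at most $\log K+2d-1\le h$. They treat all points alike except the selected ones.

Call the leaf containing $(a_{t+1},y)$ in an isolated column *long*. A long leaf costs at most $tD^2$. In every other leaf the data have $\ell_\infty$-diameter at most $r$. So both trees cost at most

$$\Gamma:=Kt(2d\nu r^2+D^2),\qquad\text{and by (3),}\quad\varepsilon\Gamma\le KD^2/2048 .$$

Consider a selected point $p\in X$. Passing from $T'$ to $T$ removes $p$ from its leaf, which saves at most $r^2\le D^2/64$, and adds it to the long leaf. Before the addition, at least half of the weight of the long leaf is at $a_{t+1}$, and the rest lies beyond $a_i$. Its mean is therefore at distance at least $D/4$ from $p$, and the addition costs at least $D^2/32$. Thus

$$\operatorname{cost}(P_X,T)-\operatorname{cost}(P_X,T')\ge\frac{D^2}{64}\cdot\#\{\text{selected points in }X\}.\tag{4}$$

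The difference is zero if no selected point is in $X$.

Suppose that a coreset of $P_Y$ omits a point from each of at least $K/2$ groups. Select those points. The coreset has the same cost under $T$ and $T'$, so the true costs differ by at most $2\varepsilon\Gamma\le KD^2/1024$. This contradicts (4). So the coreset contains more than $K/2$ entire groups.

Suppose that $P_X$ and $P_{X'}$ share a sketch, and that $X\setminus X'$ meets at least $K/4$ groups. Select a point of $X\setminus X'$ in each of them. The two trees have equal cost on $P_{X'}$, so their costs on $P_X$ differ by at most $4\varepsilon\Gamma\le KD^2/512$. This again contradicts (4).

By symmetry, two sets that share a sketch differ in fewer than $K/2$ groups. One sketch therefore serves at most $2^{K+K\nu t/2}$ of the $2^{K\nu t}$ sets $X$. ∎

**Theorem 4.** *Let $d\ge2$, $k\ge4^d$ and $\varepsilon\le\varepsilon_d$, and let every $g_i$ be nonempty. Some set of at most $2m^{d-1}$ points of $A$ requires $\varepsilon$-coresets of size $\Omega(\kappa(G))$. Sketches need $\Omega(\kappa(G))-O(1)$ bits.*

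*Proof.* Let $r_0$ be the smallest number $D2^{-i}$, with integer $i\ge0$, such that $N(r_0)\ge(D/r_0)^2$. Put $\nu=(D/r_0)^2$. By minimality,

$$\kappa(G)\le N(r_0/2)+4\nu<8\nu.$$

If $r_0>D/16$, then $\kappa(G)=O(1)$ and the claim is trivial. Otherwise, rename the axes so that $N(r_0)$ is attained with $I=\{2,\dots,d\}$. Let $Y_1$ consist of $\nu$ points in distinct cells of the projection of the corresponding cube. Put $a_1=0$ and $a_2=D$.

This is a $(1,\nu,1,2r_0)$-comb. The left side of (3) equals $\varepsilon(8d+1)\le2^{-11}$, so Lemma 2 applies. ∎

**Theorem 5.** *Let $d\ge2$, $k\ge4^d$ and $\varepsilon\le\varepsilon_d$. Let $\Delta$ exceed a constant depending on $d$, and suppose that*

$$8k^{1/(d-1)}\max\big\{\Delta^{2/(d+1)},\ (\Delta^2/\varepsilon)^{1/(d+2)}\big\}\le\Delta .\tag{5}$$

*Then, for multisets in $[\Delta]^d$, $\varepsilon$-coresets need $\Omega(kM)$ points and $\varepsilon$-sketches need $\Omega(kM)$ bits.*

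*Proof.* Put $E=\varepsilon_d/\varepsilon\ge1$ and $s_0=\Delta^{2/(d+1)}$.

- If $E\le s_0$, let $s=\lfloor s_0\rfloor$ and $t=\lfloor E\rfloor$.
- If $E>s_0$, let $s=t=\lfloor(E\Delta^2)^{1/(d+2)}\rfloor$.

In both cases we have

$$t\le s,\qquad t\le E,\qquad ts^{d+1}\le E\Delta^2,\qquad ts^{d-1}=\Omega(M),\qquad s\ge\lfloor s_0\rfloor.$$

Let $K$ be the largest power of two not exceeding $k/4^d$. Write it as a product of $d-1$ powers of two, each at most $2K^{1/(d-1)}$. Let $Y_1,\dots,Y_K$ be disjoint translates of $[s]^{d-1}$, arranged in an array with these side counts. By (5), the array fits in $[\Delta]^{d-1}$ and $s\le\Delta/8$. Repeated halving separates the translates with height $\log K$.

With $a_i=i$ for $i\le t$ and $a_{t+1}=\Delta$, we obtain a $(K,s^{d-1},t,s)$-comb. The left side of (3) is at most $\varepsilon E(2d+1)\le2^{-11}$. For large $\Delta$ we have $ts^{d-1}\ge4$, so both bounds of Lemma 2 are $\Omega(kM)$. ∎

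## 4 (No) Smaller Summary for the Optimal Tree

The trees of Section 3 were chosen by an adversary. Here we add points that force the *optimal* tree to reveal whether a prescribed point is present. The construction works for all $k$ and $h$ with $q\ge2$. When $q=1$ we have $\theta=0$, and no lower bound is needed.

Part (a) is a quantitative version of the arc-and-outlier example of [S]. Part (b) reduces from INDEX using heavy anchor points, a device that [12] uses for additive approximation of a single labeled split.

**Theorem 6.** *Fix $d,k,h$ with $q\ge2$, and let $\Delta$ be sufficiently large.*

*(a) Some subset of $[\Delta]^d$ requires $\Omega(\Delta^\theta)$ points in every $\frac12$-coreset.*

*(b) Suppose that a one-pass algorithm outputs, with probability at least $2/3$, a $(k,h)$-tree of cost at most $1.1\operatorname{opt}(P)$. Then it uses $\Omega(\Delta^\theta)$ bits, even on streams of $O(k\Delta^2)$ points of $[\Delta]^d$. The same holds if it outputs a number in $[\operatorname{opt}(P),1.1\operatorname{opt}(P)]$.*

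*Proof.* We use only the first $q$ coordinates and keep the others constant. Terms $o(1)$ refer to $\Delta\to\infty$. Put

$$U=\lfloor\Delta/4\rfloor,\quad s=\lfloor(U^2/200)^{1/(q+1)}\rfloor,\quad z=(U,\dots,U),\quad Y=\Big\{x\in\mathbb Z_{\ge0}^q:\sum_jx[j]=s\Big\}.$$

All coordinates below lie in $[-k,3U]$, so a translation moves them into $[\Delta]$. We have $s=o(U)$ and $|Y|=\Theta(\Delta^\theta)$. Since $|Y|\le(s+1)^{q-1}$,

$$|Y|\,q(s+k)^2\le(0.005+o(1))\,qU^2.\tag{6}$$

**Anchors.** Fix a binary tree shape with exactly $k$ leaves and height $h$, whose rightmost leaf has depth $h$. Number the inner nodes of its rightmost path $1,\dots,h$. Call the left subtree of node $i$ *side $i$*, and give it the axis $j(i)=\max\{1,i-h+q\}$.

Number the other leaves $\ell=1,\dots,k-1$ from left to right. If leaf $\ell$ is in side $i$, let $y_\ell$ have coordinate $j(i)$ equal to $\ell-k$, and its other coordinates equal to $s$. The *anchors* are $y_1,\dots,y_{k-1}$ and $z$.

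**Two trees.** For $\tau\in Y$, define $T_\tau$ on this shape as follows.

- A node $i\le h-q$ cuts axis 1 just above the last anchor of side $i$.
- A node $i>h-q$ cuts axis $j(i)$ at $\tau[j(i)]-\frac12$.
- Nodes inside side $i$ cut axis $j(i)$ between consecutive anchors.

Each $y_\ell$ reaches leaf $\ell$. The rightmost leaf receives exactly the integer points $x\ge\tau$ (coordinatewise). These include $z$, and the only point of $Y$ among them is $\tau$.

Obtain $T'_\tau$ by moving the threshold of node $h$ to $s+\frac12$. The anchors stay in their leaves, and no point of $Y$ is now in the leaf of $z$. On $Y\cup\{z\}$ the two trees differ only at $\tau$.

**Part (a).** Let $P=Y\cup\{z\}$. Then $\operatorname{cost}(P,T_\tau)\ge(\frac12-o(1))qU^2$, whereas $\operatorname{cost}(P,T'_\tau)$ is bounded by (6). A weighted subset that omits $\tau$ gives the two trees equal cost, so it is not a $\frac12$-coreset. Hence every $\frac12$-coreset contains $Y$.

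**Part (b).** In INDEX, Alice holds $X\subseteq Y$, and Bob holds $\tau\in Y$ and must decide whether $\tau\in X$. A one-way protocol with success probability $2/3$ needs $\Omega(|Y|)$ bits [9].

Alice streams six copies of each point of $X$ and sends the memory state. Bob appends $H=30qU^2$ copies of each anchor, and two further points $v,v'$. To define these, split $[q]$ into sets $I,I'$ of sizes $\lceil q/2\rceil,\lfloor q/2\rfloor$, and put

$$v=\begin{cases}\tau&\text{on }I\\3U&\text{on }I',\end{cases}\qquad v'=\begin{cases}3U&\text{on }I\\\tau&\text{on }I'.\end{cases}$$

Every box that contains $v$ and $v'$ contains $\tau$.

In units of $U^2$, and up to $o(1)$, the squared distances are as follows.

| | to $z$ | to any $y_\ell$ |
|---|---|---|
| $v$ | $\lvert I\rvert+4\lvert I'\rvert$ | $9\lvert I'\rvert$ |
| $v'$ | $4\lvert I\rvert+\lvert I'\rvert$ | $9\lvert I\rvert$ |
| $\tau$ | $q$ | $0$ |

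Together, $v$ and $v'$ pay $5q$ at $z$ and $9q$ at the other anchors. Since $q\ge2$, each of them pays at least $q$ more at another anchor than at $z$.

For upper bounds, use the anchors as centers and apply (6). If $\tau\notin X$, the tree $T_\tau$ gives

$$\operatorname{opt}(P)\le(5.03+o(1))qU^2.\tag{7}$$

For every $X$, the tree $T'_\tau$ gives

$$\operatorname{opt}(P)\le(9.03+o(1))qU^2.\tag{8}$$

For lower bounds, let $T$ be any tree with at most $k$ leaves. If two anchors share a leaf, then $T$ costs at least $H/2=15qU^2$. Otherwise each leaf has exactly one anchor.

In that case, delete all points except the anchors, $v$, $v'$ and the copies of $\tau$. This does not increase the cost. A leaf with anchor $y$ and further points $p_1,\dots,p_j$, where $j\le8$, now costs

$$\sum_i\|p_i-y\|^2-\frac{\|\sum_i(p_i-y)\|^2}{H+j}\ \ge\ \Big(1-\frac8H\Big)\sum_i\|p_i-y\|^2$$

by the Cauchy–Schwarz inequality.

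Say that $T$ *captures* $\tau$ if the locations $\tau$ and $z$ are in the same leaf. The table gives two conclusions.

- If $T$ does not capture $\tau$, then $v$ or $v'$ is outside the leaf of $z$. So $T$ costs at least $(6-o(1))qU^2$.
- If $T$ captures $\tau$ and $\tau\in X$, then the six copies of $\tau$ pay at $z$. So $T$ costs at least $(11-o(1))qU^2$.

We have $1.1\cdot5.03<6$ and $1.1\cdot9.03<11$. By (7) and (8), a $1.1$-approximate tree captures $\tau$ if and only if $\tau\notin X$.

Likewise, $\tau\in X$ implies $\operatorname{opt}(P)\ge(6-o(1))qU^2$, so by (7) a $1.1$-approximate value separates the two cases. With either kind of output, Bob solves INDEX. ∎

Without the tree constraint, $(1+\varepsilon)$-approximate $k$-means needs only polylogarithmic memory for fixed $d,k,\varepsilon$ [6]. With it, three leaves in the plane already require $\Omega(\Delta^{2/3})$ bits. The dependence on $k$ and $\varepsilon$ in Theorem 3 is not shown to be optimal.

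## A Utilities

The following lemma is the iterated rounding of Beck and Fiala [2], applied to dyadic boxes as in [1], with $d+2$ moments preserved per box. Discrepancy is used to build coresets with additive error in [5].

**Lemma 3.** *Let $b=\lceil\log m\rceil+1$ and $\Lambda=(d+2)2^db^{2d}$. Given a finite set $P_0\subset A$, positive numbers $u(p)$, and $x\in[0,1]^{P_0}$, a procedure ROUND finds $y\in\{0,1\}^{P_0}$ with $\sum y_p\le\sum x_p$ such that*

$$\Big|\sum_{p\in P_0\cap B}(y_p-x_p)u(p)\|p-c\|^2\Big|\le\Lambda\max_{p\in P_0\cap B}u(p)\|p-c\|^2$$

*for every leaf $B$ of a tree on $G$ and every $c\in\mathbb R^d$. An empty maximum is 0.*

*Proof.* On each axis, build a balanced binary tree over the slots, with at most $b$ levels. A *canonical box* is a product of node intervals, one per axis. Each point lies in at most $b^d$ canonical boxes. Each leaf $B$ is a disjoint union of at most $(2b)^d$ of them.

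Start with $y=x$. Call $p$ *floating* if $0<y_p<1$. Call a canonical box *active* if it contains more than $L=(d+2)b^d$ floating points.

Suppose there are $\varphi\ge1$ floating points. By double counting, fewer than $\varphi/(d+2)$ boxes are active. Hence there is a nonzero direction, supported on the floating coordinates, that preserves

$$\sum_{p\in P_0\cap R}y_p\,u(p)\,(1,\ p,\ \|p\|^2)\in\mathbb R^{d+2}$$

for every active box $R$. Choose its sign so that $\sum y_p$ does not increase, and move until a floating coordinate reaches 0 or 1. Repeat until no point is floating.

The function $\|p-c\|^2$ is a linear combination of the $d+2$ preserved functions, so a box accumulates no error while it is active. Once it is inactive, at most $L$ of its coordinates ever change, each by at most 1 overall. Its final error is therefore at most $L\max_{p\in P_0\cap R}u(p)\|p-c\|^2$. Sum over the canonical boxes that make up $B$. ∎
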